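# Isoperimetry Governs Test Set Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, evaluating $k$ adaptively chosen models on $d$-bit data takes about $\min\{\sqrt k,\sqrt d\}$ test points. We identify the property of the data responsible for this cost. Call a distribution $N$-fragmented if a noticeable part of its mass splits evenly into $N$ clusters at mutual distance at least $N^2$. We give a single mechanism whose sample complexity on every distribution is nearly linear in the largest such $N$ and polylogarithmic in $k$. A matching attack shows that fragmentation characterizes test set reuse for every family of distributions closed under contractions. For concentrated data in Euclidean space, Gaussian noise at test time removes the dimension altogether. With concentration constant $\sigma$ and noise level $s\le\sigma$, the sample complexity of accuracy $\varepsilon$ is $\widetilde\Theta(\sigma/(s\varepsilon^2))$ for large $k$ and $d$. The guarantees place no restriction on the models or on the analyst.

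## 1 Introduction

A benchmark keeps its test set for years, and each new model is designed with earlier scores in view. For $k$ models fixed in advance, $O(\log(k)/\varepsilon^2)$ test points estimate every error rate to within $\varepsilon$. Adaptivity can raise this cost exponentially. On $d$-bit data at constant accuracy, about $\min\{\sqrt k,\sqrt d\}$ points are necessary and sufficient [3, 8, 16, 26].

The distributions behind the lower bound are artificial, and real benchmarks have aged well [24]. Mania, Miller, Schmidt, Hardt, and Recht [21] proposed similarity among models as one explanation. They closed by asking for further structure that limits overfitting, and for a procedure that turns such structure into reliable estimates. We look for the structure in the data and allow arbitrary models.

The relevant property turns out to be isoperimetry. An analyst who has learned $b$ bits about a test point has confined it to a set of mass about $2^{-b}$. In a concentrated distribution, a short move from such a set reaches a fresh point. A mechanism can learn to make these moves, and it can do so faster than the analyst learns the test set. For discrete data, we show that this argument fails only when there are many distant clusters, and that such clusters allow an attack.

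### 1.1 Our contributions

**A characterization.** We define the fragmentation number $\mathrm{frag}_\gamma$ of a distribution, where $\gamma$ is the mass that the clusters must cover. Let $\mathcal P$ be any family on $\{0,1\}^d$ closed under $1$-Lipschitz maps. In the standard model of adaptive data analysis, its sample complexity $n^*$ satisfies
$$c\min\{\mathrm{frag}_{C\varepsilon}(\mathcal P),\sqrt k\}\ \le\ n^*\ \le\ \min\{\mathrm{frag}_{c\varepsilon/\log(k/\varepsilon)}(\mathcal P),\sqrt k\}\cdot\varepsilon^{-7/2}\,\mathrm{polylog}(kd/\varepsilon)$$
(Theorem 6). Every assumption that bounds the fluctuations of Lipschitz functions defines such a family. For example, variance $O(d)$ gives the tight rate $d^{1/4}$ in place of $\sqrt d$.

**A dimension-free rate.** Suppose the inputs come from a mixture of $M$ unknown distributions with concentration constant $\sigma$, and models are scored under Gaussian input noise of level $s$. Then
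$$n=\frac{M+\sigma/s}{\varepsilon^2}\cdot O\big(\log^4(k/\varepsilon)\big)$$
test points suffice in any dimension (Theorem 8). The term $\sigma/(s\varepsilon^2)$ is necessary already for Gaussian data and linear classifiers (Theorem 9).

Both upper bounds use one mechanism, which needs no knowledge of the geometry of the distribution. When the geometry is unfavorable it may stop early, but with high probability it never releases a wrong answer.

### 1.2 Related work

Dwork et al. [8] and Bassily et al. [3] obtained adaptive guarantees from differential privacy, including a $\sqrt d$ bound through private multiplicative weights [15]. Hardt and Ullman [16], Steinke and Ullman [26], and Lyu and Talwar [20] proved the worst-case lower bounds.

Gribelyuk et al. [13] recently obtained the worst-case rate $\widetilde O(\varepsilon^{-2}+\min\{\sqrt k/\varepsilon,\sqrt d/\varepsilon^2\})$. Theirs is the closest work, and the architecture we use appears there: a chain of sample blocks that correct their neighbors under a shared potential. Their blocks reweight the test points, and their analysis keeps each point differentially private. Our blocks move the test points, so they remain useful after the analyst has learned many bits about each one.

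Several papers restrict the analyst or the task [4, 11, 28]. The adaptive bound of Mania et al. [21] assumes a small similarity cover of all the queries an analyst might ask. Huh [18] restricts the data, assuming bounded density with respect to a known distribution. We need no reference distribution.

We use Marton's transportation method [22], information bounds in the style of [12, 25], expander decomposition [19], and the passage from expansion to concentration [2]. Fragmentation is a variant of Gromov's separation distance [14]. Our attacks use the one-time pads of [16, 26] and the integration by parts of fingerprinting arguments [9]. The Gaussian attack is related to attacks on linear sketches [1, 7, 17].

## 2 Problem setup

A mechanism holds $n\ge1$ independent points from an unknown distribution $\mathcal D$ on $\mathcal Z$. An analyst, who may know $\mathcal D$, submits queries $q_1,\dots,q_k:\mathcal Z\to[0,1]$ and sees each answer $a_t$ before choosing the next query. A classifier $f$ corresponds to the query $q(x,y)=\mathbf 1\{f(x)\ne y\}$.

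The mechanism is *$(\varepsilon,\delta)$-accurate* on $\mathcal D$ if, for every analyst, with probability at least $1-\delta$ it answers all queries and
$$\max_{t\le k}|a_t-\mathbb E_{\mathcal D}[q_t]|\le\varepsilon .$$
We take $\varepsilon,\delta\le1/2$. We write $n^*(\mathcal P,k,\varepsilon)$ for the least $n$ at which some mechanism is $(\varepsilon,0.05)$-accurate on every member of $\mathcal P$.

A *kernel* $K$ assigns to each point $z$ a distribution $K_z$ of perturbed copies. We write $\mathcal DK$ for the law of a perturbed draw from $\mathcal D$. The symbols $\mathrm{KL}$, $I$, $\mathrm{TV}$, and $W_p$ denote relative entropy, mutual information, total variation distance, and Wasserstein distance. We use the variational inequality
$$\log\mathbb E_\mu[e^F]\ \ge\ \mathbb E_\nu[F]-\mathrm{KL}(\nu\|\mu).\tag{1}$$
The letters $c,C$ denote universal constants, and $\widetilde O,\widetilde\Theta$ hide polylogarithmic factors.

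## 3 Refreshing a test set

Given the released scores, a test point drawn from $P$ has some posterior law $\rho$. The following definition compares the cost of restoring its law with the information that has leaked.

**Definition 1.** Fix a kernel $K$. A distribution $P$ is *$(\kappa,\gamma)$-refreshable* if for every $\rho$ with $\mathrm{KL}(\rho\|P)<\infty$ there is a random pair $(z,z')$ such that
$$z\sim\rho,\qquad \mathrm{TV}(\mathrm{Law}(z'),P)\le\gamma,\qquad \mathbb E\,\mathrm{KL}(K_{z'}\|K_z)\le\kappa\,\mathrm{KL}(\rho\|P).$$

Every distribution is $(0,1)$-refreshable, as we may take $z'=z$.

Let $L$ be the least positive integer with $2^L\ge512kL^2/(\delta\varepsilon^2)$, so that $L=O(\log(k/(\varepsilon\delta)))$. Put $\tau=\varepsilon/(4L)$ and $\beta=3L/\tau$.

**Theorem 2.** *There is a mechanism, depending only on $K,n,k,\varepsilon,\delta$, with the following guarantees against every analyst.*

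*(a) If $n\ge CL^4/\varepsilon^2$, then for every $\mathcal D$, with probability at least $1-\delta$, each released answer $a_t$ is within $\varepsilon$ of $\mathbb E_{\mathcal DK}[q_t]$.*

*(b) Suppose $\mathcal D=\sum_{i=1}^M\pi_iP_i$, where $P_i$ is $(\kappa,\gamma_i)$-refreshable, $\gamma_i\le1$, and $\sum_i\pi_i\gamma_i\le\tau/32$. If*
$$n\ \ge\ \frac{CL^3\,(M+L+L\sqrt\kappa)}{\varepsilon^2},\tag{2}$$
*then with probability at least $1-\delta$ all $k$ queries are answered to this accuracy.*

The mechanism splits the test set into blocks $S_1,\dots,S_L$ of $m=\lfloor n/L\rfloor$ points. Block $j$ stores a function $F_j$, initially zero. Its current estimate of a query $q$ is
$$v_j=\frac1m\sum_{z\in S_j}\frac{\mathbb E_{K_z}[q\,e^{F_j}]}{\mathbb E_{K_z}[e^{F_j}]}.\tag{3}$$
A counter $W$ starts at zero. The functions and the counter persist across queries. On receiving $q$, the mechanism sets $v_0=0$ and proceeds as follows.

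1. **Sweep.** For $j=1,\dots,L$, draw $\xi\in\{-1,0,1\}$ with probability proportional to
$$\exp\big(\beta\xi(v_j-v_{j-1})-2\beta\tau|\xi|\big).$$
At the first nonzero draw, go to step 2. If all draws are zero, release $v_0$.
2. **Correct link $j$.** Subtract $\tau\xi q$ from $F_j$. If $j\ge2$, add $2\tau\xi q$ to $F_{j-1}$. If $j=1$, add $\tau\xi/2$ to $v_0$.
3. **Count.** Add $2^j$ to $W$. Stop permanently if $W\ge2^L$, and otherwise return to step 1.

Let $\Pi$ be the sequence of all draws $\xi$. Let $T_j$ be the number of corrections at link $j$, with $T_{L+1}=0$. The proof combines two bounds. Refreshability bounds the number of corrections by the information leaked. The next lemma bounds the information leaked by the number of corrections. Appendix A proves the lemma and the theorem.

**Lemma 3.** *Suppose the test points are independent, the analyst is deterministic, and $m\ge\beta$. Then each point $z$ of $S_j$ satisfies*
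$$I(z;\Pi)\le(\beta/m)^2\,\mathbb E[T_j+T_{j+1}].$$

The right side need not be small. In the first block it can grow linearly with $k$, far beyond the range in which privacy implies generalization.

## 4 Discrete data

Let $\mathcal Z$ be the vertex set of a known finite connected graph of maximum degree $B$, with the shortest path distance. An edge represents an elementary edit, such as changing a pixel or inserting a token. The main example is $\{0,1\}^d$ with the Hamming distance. All results in this section concern the true values $\mathbb E_{\mathcal D}[q_t]$.

**Definition 4.** For $\gamma\in(0,1]$, the *fragmentation number* $\mathrm{frag}_\gamma(\mathcal D)$ is the largest $N$ for which there are $N$ sets, each of mass at least $\gamma/N$, at pairwise distance at least $N^2$. For a family $\mathcal P$, we take the maximum over its members.

**Theorem 5.** *Let $\gamma=c\varepsilon/\log(k/(\varepsilon\delta))$. There is a mechanism, depending only on the graph and on $n,k,\varepsilon,\delta$, that is $(\varepsilon,\delta)$-accurate on every $\mathcal D$ with*
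$$n\ \ge\ \frac{\mathrm{frag}_\gamma(\mathcal D)}{\varepsilon^{7/2}}\cdot\mathrm{polylog}\Big(\frac{kB\,\mathrm{frag}_\gamma(\mathcal D)}{\varepsilon\delta}\Big).$$

The proof decomposes $\mathcal D$ into a few expanding pieces and a small remainder. It then applies Theorem 2 with a kernel that almost never changes its input.

A *contraction* is a $1$-Lipschitz map from $\{0,1\}^d$ to itself. A family is *closed under contractions* if it contains the image of each of its members under every contraction.

**Theorem 6.** *Let $\mathcal P$ be a nonempty family on $\{0,1\}^d$ closed under contractions. Let $\varepsilon\le1/640$ and $\gamma=c\varepsilon/\log(k/\varepsilon)$. Then*
$$c\min\{\mathrm{frag}_{640\varepsilon}(\mathcal P),\sqrt k\}\ \le\ n^*(\mathcal P,k,\varepsilon)\ \le\ \min\{\mathrm{frag}_\gamma(\mathcal P),\sqrt k\}\cdot\varepsilon^{-7/2}\,\mathrm{polylog}(kd/\varepsilon).$$

Both theorems are proved in Appendix B.

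Contractions cannot increase fragmentation, because preimages of distant sets are distant. We may therefore apply Theorem 6 to the images of a single distribution $\mathcal D$. Up to the stated losses, telling a mechanism that the data is a contraction of $\mathcal D$ gives it no advantage over Theorem 5 and the worst-case $\sqrt k$ bound.

The queries in the attack vanish outside the clusters. If the clusters have total mass $O(\varepsilon)$, all pairs of queries have similarity $1-O(\varepsilon)$ in the sense of [21]. Thus even very high similarity does not by itself remove the $\sqrt k$ barrier.

**Corollary 7.** *For $1\le\sigma\le d$, let $\mathcal V_\sigma$ contain the distributions on $\{0,1\}^d$ under which every real $1$-Lipschitz function has variance at most $\sigma^2$. For fixed $\varepsilon\le1/640$,*
$$n^*(\mathcal V_\sigma,k,\varepsilon)=\widetilde\Theta\big(\min\{\sqrt\sigma,\sqrt k\}\big).$$

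*Proof.* The family is closed under contractions. Given $N\ge2$ sets as in Definition 4, consider the distance to the union of $\lfloor N/2\rfloor$ of them. It is zero on mass at least $\gamma/3$ and at least $N^2$ on mass at least $\gamma/3$. Hence $\gamma N^4/12\le\sigma^2$.

Conversely, $\mathcal V_\sigma$ contains every distribution on a subcube of dimension $\lfloor\sigma\rfloor$. Such a subcube has $N=\Omega(\sqrt\sigma)$ points at pairwise distance at least $N^2$, for instance from a Hadamard code. Apply Theorem 6. ∎

Suppose the Glauber dynamics of $\mathcal D$ has spectral gap $\Omega(1/d)$, as it does for high-temperature Ising models [10]. The Poincaré inequality then gives $\sigma^2=O(d)$. So $\widetilde O(d^{1/4})$ points suffice at constant accuracy, even if the interactions are dense and unknown.

## 5 Continuous data

Now let $z=(x,y)$ with $x\in\mathbb R^d$, and let $K$ add $\mathcal N(0,s^2I)$ noise to $x$. We call $\mathbb E_{\mathcal DK}[q]$ the *noisy error*. If a model's loss is unchanged by the noise with probability $\eta$, its noisy and true errors differ by at most $1-\eta$.

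A distribution $P$ on $\mathbb R^d$ is *$\sigma$-concentrated* if
$$W_2(\rho,P)^2\le2\sigma^2\,\mathrm{KL}(\rho\|P)\quad\text{for all }\rho.\tag{4}$$
The standard Gaussian satisfies (4) with $\sigma=1$ [27]. A density $e^{-V}$ satisfies (4) whenever $\nabla^2V\succeq\sigma^{-2}I$ [23]. So does the output of any $\sigma$-Lipschitz generator fed a standard Gaussian: lift the density of $\rho$ to the latent space and push the coupling forward.

**Theorem 8.** *Let $\mathcal D$ be a mixture of $M$ components, each with a fixed label and a $\sigma$-concentrated input distribution. If*
$$n\ \ge\ C\,\frac{M+\sigma/s}{\varepsilon^2}\,\log^4\frac{k}{\varepsilon\delta},$$
*then the mechanism of Theorem 2 estimates all $k$ noisy errors to within $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* For points with the same label, $\mathrm{KL}(K_{z'}\|K_z)=\|x-x'\|^2/(2s^2)$. By (4), each component is $(\sigma^2/s^2,0)$-refreshable. ∎

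A weaker assumption, used for instance in [6], is that every $1$-Lipschitz function is subgaussian with variance proxy $\sigma^2$. It gives $W_1(\rho,P)^2\le2\sigma^2\mathrm{KL}(\rho\|P)$ [5]. Take an optimal coupling and reset $z'=z$ whenever the distance exceeds $W_1/\gamma$. By Markov's inequality, $P$ is $(\sigma^2/(\gamma s^2),\gamma)$-refreshable. Theorem 8 therefore holds under this assumption too, with an extra factor $O(\sqrt{L/\varepsilon})$.

The next theorem is proved in Appendix C.

**Theorem 9.** *Let $\varepsilon\le1/3600$ and $n\ge\varepsilon^{-2}$. Suppose $k,d\ge C\varepsilon^2n^2$ and $0\le s\le\sigma/(C\varepsilon^2n)$. No mechanism with $n$ points estimates the noisy errors of $k$ adaptive halfspace queries to within $\varepsilon$, with probability $0.95$, on all Gaussians with covariance at most $\sigma^2I$.*

When $\sigma\ge s$, a single query already needs $\Omega(\varepsilon^{-2})$ points. Hence for $\sigma\ge s$, bounded $M$, and $k,d\ge\sigma^2/(s\varepsilon)^2$, the sample complexity is $\widetilde\Theta(\sigma/(s\varepsilon^2))$.

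The case $s=0$ shows that the noise cannot simply be dropped. For smooth densities, however, it can be made too small to affect any query.

**Corollary 10.** *Let $\mathcal D$ have density $e^{-V}$ on $\mathbb R^d$, where $V$ is smooth and $aI\preceq\nabla^2V\preceq bI$, with $a>0$ and $b$ known. Then $\widetilde O(\sqrt{b/a}\;d^{1/4}\varepsilon^{-5/2})$ points suffice to estimate the true values of $k$ arbitrary adaptive queries.*

*Proof.* Write $p=e^{-V}$. Since the heat flow contracts $L^1$, we have $\mathrm{TV}(\mathcal D,\mathcal DK)\le s^2\|\Delta p\|_1/4$. The integrated Bochner formula and the identity $\mathbb E\|\nabla V\|^2=\mathbb E\Delta V$ give
$$\|\Delta p\|_1^2\le\mathbb E\big(\|\nabla V\|^2-\Delta V\big)^2=\mathbb E\|\nabla^2V\|_F^2+\mathbb E\langle\nabla V,\nabla^2V\,\nabla V\rangle\le2b^2d.$$
With $s^2=\varepsilon/(b\sqrt d)$, the total variation distance is at most $\varepsilon/2$. Apply Theorem 8 with accuracy $\varepsilon/2$ and $\sigma^2=1/a$. ∎

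## 6 Conclusions and future work

For discrete families closed under contractions, distant clusters are the only obstruction to reusing a test set. For concentrated Euclidean data, the cost is set by the ratio of the concentration constant to the noise level.

Theorem 6 leaves a polynomial gap in $1/\varepsilon$ and a logarithmic gap in the mass parameter. Families that are not closed under contractions can be easier than their fragmentation suggests. We also do not know whether the exponent $1/4$ in Corollary 10 is optimal.

Our results concern sample complexity. Computing (3) can take time exponential in $d$, and if one-way functions exist, no efficient mechanism achieves Theorem 5 on all distributions [16, 26]. It would be valuable to find natural model classes for which (3) is tractable. Finally, our guarantees require a mechanism, so they do not by themselves explain the durability of benchmarks that publish exact scores.

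## A Proofs for Section 3

By conditioning on its coins, we may assume the analyst is deterministic. Then $\Pi$ takes finitely many values and determines all queries, answers, functions $F_j$, and counts $T_j$. At the end of the interaction, $W=\sum_j2^jT_j\le2^{L+1}$.

*Proof of Lemma 3.* Let $S^-$ be the test set without $z$, and let $S^*$ be the test set with $z$ replaced by a fixed point. Write $Q_S$ for the law of $\Pi$ on test set $S$. Independence and the variational formula for mutual information give
$$I(z;\Pi)\le I(z;\Pi\mid S^-)\le\mathbb E\,\mathrm{KL}(Q_S\|Q_{S^*}).$$

Fix a prefix of $\Pi$. Replacing $z$ changes only $v_j$, and changes it by at most $1/m$. So the law of the next draw changes only at links $j$ and $j+1$. There it is multiplied by $e^{u\xi}$ and renormalized, for some $|u|\le\beta/m\le1$. The divergence of this draw is
$$\log\mathbb E e^{u\xi}-u\,\mathbb E\xi\ \le\ \mathbb E[e^{u\xi}-1-u\xi]\ \le\ (\beta/m)^2\,\mathbb P(\xi\ne0),$$
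with expectations taken under $S$ given the prefix. Summing by the chain rule proves the lemma. ∎

*Proof of Theorem 2.* Call a draw at link $j$ *faulty* if

- $\xi\ne0$ and $\xi(v_j-v_{j-1})<\tau$, or
- $\xi=0$ and $|v_j-v_{j-1}|>3\tau$.

A faulty outcome has at most $e^{-\beta\tau}=e^{-3L}$ times the weight of some other outcome. There are at most $k+2^{L-1}\le2^L$ sweeps. So the event $\mathcal E$ that some draw is faulty satisfies
$$\mathbb P(\mathcal E)\le3L\,2^Le^{-3L}\le4^{-L}\le\delta/8.\tag{5}$$
This holds conditionally on any test set.

**Part (a).** Consider a second run, with the same data and coins, in which every draw at link $L$ is replaced by zero. Its queries are independent of $S_L$, and it keeps $F_L=0$. By Hoeffding's inequality, all its queries satisfy $|v_L-\mathbb E_{\mathcal DK}[q]|\le\tau$, except with probability $2ke^{-2m\tau^2}\le\delta/4$.

A correction at link $L$ stops the real mechanism, so the two runs agree for as long as the real one releases answers. Outside $\mathcal E$, a released answer has $|v_0-v_L|\le3L\tau$. Its error is then at most $(3L+1)\tau\le\varepsilon$. This proves (a), with failure probability at most $3\delta/8$.

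For (b), it remains to bound the probability of stopping.

**Conditioning on the components.** Generate each test point by first drawing its mixture component. Let $\hat\pi^j$ be the empirical distribution of components in $S_j$. By Hoeffding's inequality and a union bound over sets of components,
$$\mathrm{TV}(\hat\pi^j,\pi)\le\tau/32\quad\text{for all }j,\tag{6}$$
except with probability $L2^Me^{-m\tau^2/512}$, which is at most $\delta/4$ by (2).

Condition on an assignment of components that satisfies (6). The test points remain independent. Put $\mu_j=\sum_i\hat\pi^j_iP_iK$ for $j\ge1$, and $\mu_0=\mathcal DK$. Then
$$\mathrm{TV}(\mu_j,\mu_{j-1})\le\tau/16,\qquad\sum_i\hat\pi^j_i\gamma_i\le\tau/16.\tag{7}$$

**The potential.** For $j\ge1$ define
$$\Psi_j=\frac1m\sum_{z\in S_j}\log\mathbb E_{K_z}[e^{F_j}]-\mathbb E_{\mu_j}[F_j],\qquad\Psi=\sum_{j=1}^L2^j\Psi_j.$$
Also define $\Psi_0=\sum_t(2a_t^2-4a_t\mathbb E_{\mu_0}[q_t])$. This sum runs over the queries received so far, with $a_t=v_0$ for the current one. All these quantities start at zero and change only at corrections. Moreover, $\Psi_0\ge-2k$.

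Write $\mathrm{osc}F=\sup F-\inf F$. Since $\mathrm{osc}F_j\le\tau(T_j+2T_{j+1})$, we always have
$$\Psi\le\sum_{j=1}^L2^j\,\mathrm{osc}F_j\le2\tau W.\tag{8}$$

**Corrections decrease the potential.** Apply Hoeffding's lemma to each tilted distribution in (3). It shows that adding $uq$ to $F_j$ increases $\Psi_j$ by at most
$$u\,(v_j-\mathbb E_{\mu_j}[q])+u^2/8.$$
Adding $u/4$ to $v_0$ changes $\Psi_0$ by exactly this expression with $j=0$. By (7), a nonfaulty correction at link $j$ therefore changes $\Psi_0+\Psi$ by at most
$$2^j\Big(-\tau\xi(v_j-v_{j-1})+\frac{\tau^2}{16}+\frac{3\tau^2}8\Big)\le-2^j\,\frac{\tau^2}2 .$$
Outside $\mathcal E$, the final values thus satisfy $\Psi\le2k-\tau^2W/2$. On $\mathcal E$ we use (8) and $W\le2^{L+1}$. Together with (5), this gives
$$\mathbb E\Psi\le2k-\frac{\tau^2}2\,\mathbb EW+5\tau2^L\,\mathbb P(\mathcal E)\le3k-\frac{\tau^2}2\,\mathbb EW.\tag{9}$$

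**Refreshability bounds the potential from below.** Take a point $z$ of $S_j$ with component $P_i$, and fix a value of $\Pi$. This fixes the final $F_j$. Let $\rho$ be the conditional law of $z$, and take $(z,z')$ from Definition 1. By (1),
$$\log\mathbb E_{K_z}[e^{F_j}]\ge\mathbb E_{K_{z'}}[F_j]-\mathrm{KL}(K_{z'}\|K_z).$$
Taking expectations over the pair,
$$\mathbb E_{z\sim\rho}\log\mathbb E_{K_z}[e^{F_j}]\ \ge\ \mathbb E_{P_iK}[F_j]-\gamma_i\,\mathrm{osc}F_j-\kappa\,\mathrm{KL}(\rho\|P_i).$$
The average of $\mathrm{KL}(\rho\|P_i)$ over $\Pi$ is $I(z;\Pi)$. Now average over $\Pi$ and over the block, and sum with weights $2^j$. Using (7), (8), Lemma 3, and $\sum_j2^j(T_j+T_{j+1})\le3W/2$, we obtain
$$\mathbb E\Psi\ \ge\ -\frac{\tau^2}8\,\mathbb EW-\frac{3\kappa\beta^2}{2m^2}\,\mathbb EW\ \ge\ -\frac{\tau^2}4\,\mathbb EW.\tag{10}$$
Here (2) ensures both $m\ge\beta$ and $m^2\ge12\kappa\beta^2/\tau^2$.

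**Conclusion.** Inequalities (9) and (10) give $\mathbb EW\le12k/\tau^2$. Since $2^L\ge32k/(\delta\tau^2)$, Markov's inequality bounds the conditional probability of stopping by $3\delta/8$. Adding $\delta/4$ for (6) and $3\delta/8$ for part (a) proves (b). ∎

## B Proofs for Section 4

*Proof of Theorem 5.* We apply Theorem 2 with accuracy $\varepsilon/2$. Choose the constant in $\gamma$ so that $4\gamma\le\tau/32$ for the resulting $\tau$.

**The kernel.** Let $K_z(w)$ be proportional to $(\varepsilon/(4B))^{\mathrm{dist}(z,w)}$. At most $B^j$ vertices lie at distance $j$ from $z$, so the normalizing constant lies between $1$ and $(1-\varepsilon/4)^{-1}$. Hence $K_z(z)\ge1-\varepsilon/4$, and $\mathrm{TV}(\mathcal D,\mathcal DK)\le\varepsilon/4$. The triangle inequality gives
$$\mathrm{KL}(K_{z'}\|K_z)\le\mathrm{dist}(z,z')\log(8B/\varepsilon).\tag{11}$$

**The decomposition.** Put
$$N=\mathrm{frag}_\gamma(\mathcal D)+1,\qquad R=N^2,\qquad\phi=\frac{\gamma}{1+\log_2(N/\gamma)}.$$
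Let $A^R$ be the set of points within distance $R$ of $A$. Call a set *large* if its mass is at least $\gamma/N$, and *small* otherwise.

Start with the support of $\mathcal D$ as a single piece. Suppose a large piece $U$ has a subset $A$ with
$$0<\mathcal D(A)\le\mathcal D(U)/2,\qquad\mathcal D(A^R\cap U)<(1+\phi)\,\mathcal D(A).$$
Then delete $(A^R\cap U)\setminus A$, and replace $U$ by the two pieces $A$ and $U\setminus A^R$. Repeat while possible. The process ends because the support is finite, and distinct pieces are more than $R$ apart.

Charge each deletion to the points of $A$, at a rate of at most $\phi$ per unit of mass. A point is charged only when its piece is large and then loses at least half its mass. This happens at most $1+\log_2(N/\gamma)$ times. So the total deleted mass is at most $\gamma$.

The small pieces have total mass less than $2\gamma$. Otherwise we could group them greedily into $N$ sets with masses in $[\gamma/N,2\gamma/N)$, contradicting $N>\mathrm{frag}_\gamma(\mathcal D)$. We are left with at most $N/\gamma$ large pieces and a remainder of mass at most $3\gamma$.

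**Large pieces are refreshable.** Let $P$ be $\mathcal D$ conditioned on a large piece. Let $f$ be $1$-Lipschitz with median $0$ under $P$. The $R$-neighborhood of $\{f>(j+1)R\}$ lies in $\{f>jR\}$. Since the process has ended, $P(f>jR)\le\frac12(1+\phi)^{-j}$ for all integers $j\ge0$. The same holds for $-f$, so
$$P(|f|>t)\le2e^{-\phi t/(2R)}.$$
Consequently $\log\mathbb E_P\exp((f-\mathbb E_Pf)/\lambda)\le1$ for $\lambda=CR/\phi$. By (1) and Kantorovich duality,
$$W_1(\rho,P)\le\lambda\,(1+\mathrm{KL}(\rho\|P))\quad\text{for all }\rho.$$

If $\mathrm{KL}(\rho\|P)\le\gamma^2$, take $z'=z$ and use Pinsker's inequality. Otherwise take an optimal coupling of $\rho$ and $P$, whose expected distance is at most $2\lambda\gamma^{-2}\mathrm{KL}(\rho\|P)$. By (11), $P$ is $(\kappa,\gamma)$-refreshable with
$$\kappa=O\big(N^2\gamma^{-3}\log(N/\gamma)\log(8B/\varepsilon)\big).$$

Treat the remainder as one more component, with $\gamma_i=1$. Then $M\le N/\gamma+1$ and $\sum_i\pi_i\gamma_i\le4\gamma$. Substituting in (2) proves the theorem. ∎

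Both lower bounds rest on the next lemma. It says that correct answers let the analyst run gradient descent toward a point determined by the test set, which cannot continue indefinitely.

**Lemma 11.** *Let $\mathcal C$ be a closed convex subset of a Euclidean space, and let $h,G>0$. Consider a random process in which $u_1,u^*\in\mathcal C$ are determined before the first round. In round $t$, a number $\theta_t$ is drawn uniformly from $[-h,h]$, independently of the past. Then a vector $g_t$ and a number $b_t\in[-1,1]$ are generated, and*
$$u_{t+1}=\mathrm{Proj}_{\mathcal C}\Big(u_t-\frac{1-\theta_t^2/h^2}{2hG^2}\,b_tg_t\Big).\tag{12}$$
*Suppose the following hold for every $t\le k_0$.*

1. *$\mathbb E\|g_t\|^2\le G^2$.*
2. *The function $H(\theta)=\mathbb E[b_t\mid\text{past},\theta_t=\theta]$ is continuously differentiable, with $H'(\theta)=\mathbb E[b_t\langle g_t,u_t-u^*\rangle\mid\text{past},\theta_t=\theta]$.*
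3. *$\mathbb P(b_t\ne\mathrm{sign}\,\theta_t)\le1/8$.*

*Then $k_0\le4h^2G^2\,\mathbb E\|u_1-u^*\|^2$.*

*Proof.* The weight $1-\theta^2/h^2$ vanishes at $\pm h$. Integration by parts and conditions 2 and 3 give
$$\mathbb E\big[(1-\theta_t^2/h^2)\,b_t\langle g_t,u_t-u^*\rangle\big]=\frac2{h^2}\,\mathbb E[\theta_tb_t]\ge\frac2{h^2}\Big(\frac h2-\frac{2h}8\Big)=\frac1{2h}.$$
Projection does not increase the distance to $u^*$. Hence
$$\mathbb E\|u_{t+1}-u^*\|^2\le\mathbb E\|u_t-u^*\|^2-\frac1{2h^2G^2}+\frac1{4h^2G^2}.$$
Summing over $t$ proves the claim. ∎

*Proof of Theorem 6.* The upper bound combines Theorem 5 with the result of [3] that $\widetilde O(\sqrt k/\varepsilon^2)$ points suffice for every distribution.

For the lower bound, put $\alpha=320\varepsilon$ and $N=\min\{\mathrm{frag}_{2\alpha}(\mathcal P),\lfloor\sqrt k\rfloor\}$. After merging clusters if necessary, some $\mathcal D\in\mathcal P$ has sets $A_1,\dots,A_N$, each of mass at least $\alpha/N$, at pairwise distance at least $N^2$. We may assume that $N$ exceeds a large constant. Suppose a mechanism with $n\le N/5$ points is accurate on $\mathcal P$, and put $k_0=2Nn\le k$.

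**The contraction.** Give each $i\le N$ an independent uniform key $\omega_i\in\{0,1\}^{k_0}$. The *word* of $i$ consists of $i$ in $\lceil\log_2N\rceil$ bits, then $\omega_i$, then a final $1$. Its length $\ell$ satisfies $\ell\le N^2/2\le d$.

If $\mathrm{dist}(z,A_i)<\ell$, let $\varphi(z)$ be the first $\ell-\mathrm{dist}(z,A_i)$ bits of the word of $i$, padded with zeros. Otherwise let $\varphi(z)=0$. These neighborhoods of the $A_i$ are disjoint and nonadjacent, so $\varphi$ is a contraction. The test set is $\varphi(z_1),\dots,\varphi(z_n)$, where the $z_j$ are drawn from $\mathcal D$.

**The analyst.** Use (12) with $h=1/2$, $G^2=4N/3$, $u_1=\mathbf 1$, and
$$\mathcal C=\Big\{u\in[0,1]^N:\ \sum_iu_i\ge N/2\Big\}.$$
In round $t$, draw independent signs $w_i$ with means $\theta_tu_{t,i}$, and put $e_i=w_i(-1)^{\omega_{i,t}}$. Consider a string whose $\ell$-th bit is $1$, whose index field encodes $i$, and whose $t$-th key bit is $x$. On this string, let $q_t$ equal
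$$\frac{\alpha}{N\mathcal D(A_i)}\cdot\frac{1+e_i(-1)^x}2 .$$
Let $q_t$ vanish on all other strings. Its population value is $\frac\alpha2(1+\bar w)$, where $\bar w$ is the average of the $w_i$. Set
$$b_t=\mathrm{sign}(a_t-\alpha/2),\qquad g_{t,i}=\frac{w_i}{1+\theta_tu_{t,i}w_i}.$$

**The conditions of Lemma 11.** Let $U$ be the set of indices $i$ with $\mathrm{dist}(z_j,A_i)<\ell$ for some $j$. Let $u^*$ be the indicator of the complement of $U$. Since $|U|\le n$, we have $u^*\in\mathcal C$ and $\|u_1-u^*\|^2\le n$. The past consists of the $z_j$, the keys indexed by $U$, and all variables of earlier rounds.

Given the past and $\theta_t$, each $g_{t,i}$ has mean zero and second moment $(1-\theta_t^2u_{t,i}^2)^{-1}\le4/3$. This gives condition 1.

For $i\notin U$, the sign $w_i$ is masked by a fresh key bit. So the conditional law of $b_t$ depends on $(\theta_t,w)$ only through $(w_i)_{i\in U}$. It follows that $b_t\langle g_t,u^*\rangle$ has conditional mean zero. The derivative in $\theta_t$ of the log-likelihood of $w$ is $\langle g_t,u_t\rangle$. These two facts give condition 2.

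Finally, $b_t=\mathrm{sign}\,\theta_t$ unless one of three events occurs:

- The answer is inaccurate, which has probability at most $0.05$.
- $|\theta_t|\le1/40$, which has probability $0.05$.
- $\bar w$ is more than $1/160$ from its conditional mean, which has probability at most $160^2/N\le0.02$.

Indeed, outside the last two events, $\bar w$ has the sign of $\theta_t$ and $\frac\alpha2|\bar w|>\alpha/320=\varepsilon$. This gives condition 3.

Lemma 11 now yields $2Nn\le\frac43Nn$, a contradiction. ∎

## C Proofs for Section 5

*Proof of Theorem 9.* Rescale so that $\sigma=1$, and suppose an accurate mechanism exists. Put
$$r=102n,\qquad h=3600\varepsilon,\qquad k_0=\lfloor4h^2r^2\rfloor+1,\qquad\lambda=h\sqrt{2k_0}+100\big(1+\sqrt{k_0/r}\big).$$
Since $n\varepsilon^2\ge1$, we have $k_0=O(\varepsilon^2n^2)$ and $\lambda=O(\varepsilon^2n)$. The hypotheses thus give $k\ge k_0$, $d\ge1+r+k_0$, and $s\lambda\le1$.

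**The distribution.** Let $O$ be a uniformly random orthogonal $d\times d$ matrix. The data law is that of $O(1,\zeta,0)$ with $\zeta\sim\mathcal N(0,I_r)$. For each $O$, this is a Gaussian whose covariance is a projection. Write the test points as $x_i=O(1,\zeta_i,0)$, and let $Z$ be the matrix with rows $\zeta_i$.

Put $u^*=-Z^\top(ZZ^\top)^{-1}\mathbf 1$, so that $Zu^*=-\mathbf 1$. The formula for the mean of an inverse Wishart matrix gives $\mathbb E\|u^*\|^2=n/(r-n-1)\le0.01$. Hence $\|u^*\|\le1$ with probability at least $0.99$.

**The analyst.** Use (12) with $\mathcal C$ the unit ball of $\mathbb R^r$, $u_1=0$, and $G=r$. In round $t$, draw a fresh $g_t\sim\mathcal N(0,rI_r)$ and set
$$w_t=\theta_tu_t+g_t/r,\qquad p_t=(\theta_t,w_t).$$
Abort if the matrix with columns $p_1,\dots,p_t$ has operator norm greater than $\lambda$.

Otherwise $\lambda^2I-(\langle p_i,p_j\rangle)_{i,j\le t}$ is positive semidefinite. Extend a Gram factorization of this matrix by one vector $p'_t$ in each round. The resulting vectors $\tilde v_t=(p_t,p'_t)\in\mathbb R^d$ are orthogonal and have length $\lambda$.

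Submit $q_t(x)=\mathbf 1\{\langle v_t,x\rangle\ge0\}$ with $v_t=O\tilde v_t$, and set $b_t=\mathrm{sign}(a_t-1/2)$. The noisy error of this query is
$$\Phi\Big(\theta_t\big/\sqrt{\|w_t\|^2+s^2\lambda^2}\Big),\tag{13}$$
where $\Phi$ is the standard normal distribution function.

The columns $(\theta_t,\theta_tu_t)$ form a matrix of norm at most $h\sqrt{2k_0}$. The Gaussian matrix with columns $g_t/r$ has expected norm at most $1+\sqrt{k_0/r}$. By Markov's inequality, the analyst aborts with probability at most $0.01$.

**What the mechanism sees.** Condition on $Z$, the test set, and all earlier rounds. Then $O$ is uniform among the orthogonal maps that send $(1,\zeta_i,0)$ to $x_i$ for all $i$, and $\tilde v_j$ to $v_j$ for $j<t$. So, absent an abort, $v_t$ is uniform on the sphere
$$\big\{v:\ \|v\|=\lambda,\ \ v\perp v_1,\dots,v_{t-1},\ \ (\langle v,x_i\rangle)_{i\le n}=y_t\big\},\tag{14}$$
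where
$$y_t=\theta_t\mathbf 1+Zw_t=Z\big(\theta_t(u_t-u^*)+g_t/r\big).$$

Define a second process that never aborts and draws $v_t$ directly from (14). If this set is ever empty, it sets $b_t=0$ from then on. The two processes have the same law until the abort condition first holds. We apply Lemma 11 to the second process, conditioned on $\|u^*\|\le1$.

**The conditions of Lemma 11.** Condition 1 holds because $\mathbb E\|g_t\|^2=r^2$.

Given the past, $\theta_t$, and $g_t$, the mean of $b_t$ is a bounded function of the past and the vector $\theta_t(u_t-u^*)+g_t/r$. Given the past and $\theta_t$, this vector has law $\mathcal N(\theta_t(u_t-u^*),I/r)$. The derivative in $\theta_t$ of its log-density is $\langle g_t,u_t-u^*\rangle$. This gives condition 2.

Suppose $\|g_t\|\le10r$ and $|\theta_t|>h/100$. Then $\|w_t\|\le11$, so the argument of $\Phi$ in (13) exceeds $3\varepsilon$ in absolute value. Thus (13) is more than $\varepsilon$ away from $1/2$, and an accurate answer gives $b_t=\mathrm{sign}\,\theta_t$.

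Each of these two suppositions fails with probability at most $0.01$. An abort has probability at most $0.01$, and an inaccurate answer before an abort has probability at most $0.05$. After conditioning on $\|u^*\|\le1$, the total is at most $0.08/0.99<1/8$. This gives condition 3.

Lemma 11 yields $k_0\le4h^2r^2$, contradicting the choice of $k_0$. ∎
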